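# A Short Proof that Exploitability Descent Computes Approximate Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Lockhart et al. for *exploitability descent* in two-player zero-sum extensive-form games. The proof sums one inequality for one bounded potential function. It needs no local regrets, no regret theorem and no minimax theorem. It recovers the published bound with its constants and without its positivity assumption. The same inequality shows that, with counterfactual values, the last iterate converges at rate $O(\log T/\sqrt T)$. A small example shows that the linear error term in the published bound for $q$-values cannot be removed.

## 1 Introduction

Extensive-form games describe agents who act in turn without seeing everything that has happened. Most iterative solvers for these games, including counterfactual regret minimization (CFR) [Zinkevich et al., 2007], give guarantees for an average of their policies. Exploitability descent (ED) [Lockhart et al., 2019] instead has each player take gradient steps against a best response. Its main guarantee is that, with counterfactual values, one of the first $T$ policies is itself part of an $O(1/\sqrt T)$-Nash equilibrium.

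The published proof is a chain of reductions. Each information state is treated as an online learner and bounded by the regret theorem of Zinkevich [2003]. The CFR theorem combines these local regrets, and a further lemma extracts a nearly maximin iterate. The minimax theorem is then used, implicitly, to turn two such iterates into an approximate equilibrium. The version with $q$-values rests on a theorem of Srinivasan et al. [2018]. Later work has shortened one link, the CFR theorem [Farina et al., 2019; Bai et al., 2022; Liu et al., 2023].

In this paper we replace the chain by a direct argument. Fix any policy $\sigma$. One ED step moves the current policy closer to $\sigma$, in proportion to how much better $\sigma$ does against the current opponent, up to a second-order error. Closeness is bounded, so no $\sigma$ can do much better for long. Taking $\sigma$ to be the average of the best responses that ED has already computed finishes the proof, because the two players' payoffs cancel.

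## 2 Background and Terminology

We consider a finite two-player zero-sum **extensive-form game**, possibly with chance moves. Player $i$ has information states $\mathcal S_i$, each a set of histories, and at most $|\mathcal A_i|$ actions at each. Terminal histories $z$ have utilities $u_1(z)=-u_2(z)$, with range $\Delta=\max u_i-\min u_i$. We assume **perfect recall**: all histories in $s\in\mathcal S_i$ contain the same sequence of earlier states and actions of player $i$. In particular, no play visits $s$ twice.

A **policy** $\pi_i$ assigns a distribution $\pi_i(s)$ over actions to each $s\in\mathcal S_i$. We write $v_i(\pi_i,\pi_{-i})$ for $i$'s expected utility, and
$$w_i(\pi_i)=\min_{\pi_{-i}}v_i(\pi_i,\pi_{-i})$$
for the **worst-case value**. A minimizer is a **best response** to $\pi_i$.

Let $\delta_i(\pi)\ge0$ be the most that $i$ can gain by deviating from the joint policy $\pi$. Then $\pi$ is an **$\epsilon$-Nash equilibrium** if both gains are at most $\epsilon$. Since the game is zero-sum,
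$$\mathrm{NashConv}(\pi):=\delta_1(\pi)+\delta_2(\pi)=-w_1(\pi_1)-w_2(\pi_2).\tag{1}$$

### 2.1 Counterfactual Values

For a policy $\sigma$ of player $i$, let $\eta_\sigma(s)$ be the product of the probabilities it gives to $i$'s actions leading to $s$. Under a joint policy $\pi$, let $\eta_{-i}(h)$ be the product of the opponent's and chance's probabilities along $h$. Let $q(h,a)$ be $i$'s expected utility when $a$ is played at $h$ and $\pi$ is followed afterwards. The **counterfactual values** [Zinkevich et al., 2007] and the **$q$-values** are
$$q^c(s,a)=\sum_{h\in s}\eta_{-i}(h)\,q(h,a),\qquad q(s,a)=\frac{q^c(s,a)}{\sum_{h\in s}\eta_{-i}(h)}.$$
Any convention may be used when the denominator is zero.

The difference in value between two policies is a reach-weighted sum of counterfactual terms. This identity, equation (5) below, is a form of the performance difference lemma [Kakade and Langford, 2002]. It underlies the short proofs of the CFR theorem by Bai et al. [2022, Lemma E.1] and Liu et al. [2023, Lemma 5.1], and we prove it by the switching argument of Bai et al. With an equilibrium as the comparison policy, the same weights are used to prove iterate convergence for other CFR variants [Zhang et al., 2025; Sullins and Kash, 2026].

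### 2.2 Learning Against Best Responses

Freund and Schapire [1999] ran a learner against best responses in a matrix game and used the average response to certify the result. Johanson et al. [2012] brought this scheme to extensive-form games as CFR-BR. Our final step uses the same certificate.

The **average** $\bar b$ of policies $b^1,\dots,b^T$ draws one of them uniformly and follows it for the whole game. It is equivalent to the ordinary policy [Kuhn, 1953]
$$\bar b(s,a)=\frac{\sum_t\eta_{b^t}(s)\,b^t(s,a)}{\sum_t\eta_{b^t}(s)},$$
defined arbitrarily where the denominator is zero. Indeed, along the player's moves in any history, the first denominator is $T$ and each numerator is the next denominator.

## 3 Exploitability Descent

### 3.1 Tabular ED with $\ell_2$ Projection

Let $\Pi$ be Euclidean projection onto the probability simplex, and let $\alpha_t=t^{-1/2}$. Start from any joint policy $\pi^0$, and let $b^t_{-i}$ denote any best response to $\pi_i^t$. For $t=1,2,\dots$, the algorithm TabularED($q^c,\ell_2$) sets
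$$\pi_i^t(s)=\Pi\big(\pi_i^{t-1}(s)+\alpha_t\,q^c(s,\cdot)\big)\qquad(i=1,2,\ s\in\mathcal S_i),\tag{2}$$
with the values computed under $(\pi_i^{t-1},b_{-i}^{t-1})$. TabularED($q,\ell_2$) uses $q(s,\cdot)$ in place of $q^c(s,\cdot)$.

### 3.2 Convergence Analyses

We state the results here and prove them in Appendix A. Let $\pi_i^*$ maximize $w_i$ over $\{\pi_i^1,\dots,\pi_i^T\}$, and put
$$\epsilon_i=|\mathcal S_i|\Big(\sqrt T+\big(\sqrt T-\tfrac12\big)|\mathcal A_i|\Delta^2\Big).$$

**Theorem 1.** *For every $T\ge1$:*

*(a) Under TabularED($q^c,\ell_2$), each $\pi_i^*$ is $i$'s part of an $(\epsilon_i/T)$-Nash equilibrium, and*
$$\mathrm{NashConv}(\pi_1^*,\pi_2^*)\le\frac{\epsilon_1+\epsilon_2}{T}.$$

*(b) Under TabularED($q,\ell_2$), the same holds with $\epsilon_i+\Delta T$ in place of $\epsilon_i$.*

Parts (a) and (b) imply Theorems 3 and 2, respectively, of the corrected version of Lockhart et al. [2019]. Those theorems give each player the accuracy $2\epsilon_i/T$, with an unspecified $O(T)$ added to $\epsilon_i$ for $q$-values. They also assume that all action probabilities are positive, which we do not need.

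**Case: TabularED($q^c,\ell_2$).** Part (a) concerns the best iterate. The inequality that proves it also controls the current iterate, through the suffix-average argument of Shamir and Zhang [2013].

**Corollary 1.** *Let $C_i=|\mathcal S_i|(1+|\mathcal A_i|\Delta^2)$. Under TabularED($q^c,\ell_2$), for every $T\ge1$,*
$$\mathrm{NashConv}(\pi^T)\le(C_1+C_2)\,\frac{2+\ln T}{\sqrt T}.$$

**Case: TabularED($q,\ell_2$).** Because of its linear term, part (b) is true of arbitrary policies, so the substance of the theorem is in part (a). Lockhart et al. withdrew their original claim of convergence for $q$-values. No sharper analysis can restore it.

**Proposition 1.** *There is a game and a run of TabularED($q,\ell_2$) in which all action probabilities stay in $[\frac14,\frac34]$, but no $\pi_1^t$ is part of an $\epsilon$-Nash equilibrium with $\epsilon<\frac1{24}$. Hence the $O(T)$ term cannot be replaced by $o(T)$.*

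Neither Corollary 1 nor Proposition 1 is used in the proof of Theorem 1.

### 3.3 Discussion

We know of no later proof of Theorem 1 itself. The shortest one we can assemble from the literature is the original argument with the CFR theorem replaced by the decomposition of Bai et al. or Liu et al. Our proof shares two known calculations with that route: identity (5), and the expansion of a square used by Zinkevich [2003]. Both are carried out in Lemma 1. Three other steps disappear.

- **Local regrets.** We sum over states within a single step. No state needs its own online learning problem or best action in hindsight, and there are no local bounds to recombine.
- **Summation by parts.** The potential measures closeness rather than distance. Since it is nonnegative, decreasing step sizes work in our favor and the sum telescopes directly.
- **The minimax theorem.** We never compare with an optimal policy, so we need neither an equilibrium nor the value of the game. Their existence follows from part (a) by compactness.

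## 4 Conclusion

The guarantee for exploitability descent follows from one inequality about a single update, valid for every comparison policy. Comparing with the average best response gives the published theorem, and comparing with earlier iterates gives convergence of the last iterate. The argument uses tabular policies and Euclidean projection. Like the original theorem, it gives no bound for the softmax or neural variants.

# Appendices

## A Proofs

### A.1 The Main Theorem

We may assume $|u_i|\le\Delta$, by adding a constant to $u_1$ and subtracting it from $u_2$. This preserves best responses and the gains $\delta_i$. It shifts each $q^c(s,\cdot)$ by a multiple of $(1,\dots,1)$, which $\Pi$ ignores. Also $\sum_{h\in s}\eta_{-i}(h)\le1$, since this is the probability of reaching $s$ when $i$ plays the actions leading to it. Hence $|q^c(s,a)|\le\Delta$, and
$$\sum_{s\in\mathcal S_i}\|q^c(s,\cdot)\|^2\le G:=|\mathcal S_i||\mathcal A_i|\Delta^2.\tag{3}$$

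Fix a player $i$ and any policy $\sigma$ of that player. Define the **closeness** of another of $i$'s policies $\pi$ to $\sigma$ by
$$\Phi(\pi)=\sum_{s\in\mathcal S_i}\eta_\sigma(s)\Big(1-\tfrac12\|\pi(s)-\sigma(s)\|^2\Big).$$
Two distributions have squared distance at most $2$, so $0\le\Phi\le|\mathcal S_i|$.

**Lemma 1.** *Let $b$ be any opponent policy and $\alpha>0$. Let $\pi'(s)=\Pi(\pi(s)+\alpha q^c(s,\cdot))$ for all $s\in\mathcal S_i$, with values computed under $(\pi,b)$. Then*
$$v_i(\sigma,b)-v_i(\pi,b)\le\frac{\Phi(\pi')-\Phi(\pi)}{\alpha}+\frac{\alpha G}{2}.\tag{4}$$

*Proof.* Change $\pi$ into $\sigma$ one state at a time, in increasing order of the number of earlier moves by $i$. When $s$ is changed, $i$'s moves before $s$ already follow $\sigma$, and those after $s$ still follow $\pi$. So each $h\in s$ is reached with probability $\eta_\sigma(s)\eta_{-i}(h)$, and the expected utility from $h$ changes by $\langle\sigma(s)-\pi(s),q(h,\cdot)\rangle$. Plays that miss $s$ are unaffected. Adding up the changes,
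$$v_i(\sigma,b)-v_i(\pi,b)=\sum_s\eta_\sigma(s)\,\langle\sigma(s)-\pi(s),\,q^c(s,\cdot)\rangle.\tag{5}$$

Projection onto the simplex does not increase the distance to its point $\sigma(s)$, so
$$\|\pi'(s)-\sigma(s)\|^2\le\|\pi(s)-\sigma(s)\|^2-2\alpha\langle\sigma(s)-\pi(s),q^c(s,\cdot)\rangle+\alpha^2\|q^c(s,\cdot)\|^2.$$
Multiply by $\eta_\sigma(s)/(2\alpha)$, sum over $s$, and use (5), (3) and $\eta_\sigma(s)\le1$. ∎

*Proof of Theorem 1.* (a) The step size $\alpha_{T+1}$ does not affect $\pi^1,\dots,\pi^T$, so we may reset it to $\alpha_T$. For $1\le t\le T$, apply Lemma 1 to the step from $\pi_i^t$ to $\pi_i^{t+1}$. Since $\Phi\ge0$ and $\alpha_{t+1}\le\alpha_t$,
$$v_i(\sigma,b_{-i}^t)-w_i(\pi_i^t)\le\frac{\Phi(\pi_i^{t+1})}{\alpha_{t+1}}-\frac{\Phi(\pi_i^t)}{\alpha_t}+\frac{\alpha_tG}{2}.\tag{6}$$
Sum over $t$. As $\sum_{t\le T}\alpha_t\le2\sqrt T-1$, the right sides total at most $|\mathcal S_i|\sqrt T+G(\sqrt T-\frac12)=\epsilon_i$. Writing $\bar b_{-i}$ for the average of $b_{-i}^1,\dots,b_{-i}^T$, we have for every $\sigma$
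$$v_i(\sigma,\bar b_{-i})-\frac{\epsilon_i}{T}\ \le\ \frac1T\sum_{t=1}^Tw_i(\pi_i^t)\ \le\ w_i(\pi_i^*).\tag{7}$$

Maximizing over $\sigma$ and using (1) gives $\mathrm{NashConv}(\pi_i^*,\bar b_{-i})\le\epsilon_i/T$, which proves the first claim. For the second, take $\sigma=\bar b_i$ in (7) and add over $i=1,2$. The two payoffs at $(\bar b_1,\bar b_2)$ cancel, and (1) gives $\mathrm{NashConv}(\pi_1^*,\pi_2^*)\le(\epsilon_1+\epsilon_2)/T$.

(b) By (1), NashConv is a difference of two expected utilities of player 1. It is therefore at most $\Delta$ for every joint policy. ∎

### A.2 The Last Iterate

*Proof of Corollary 1.* Fix $i$, and let $m_k$ be the mean of $w_i(\pi_i^k),\dots,w_i(\pi_i^T)$. For $1\le k<T$, take $\sigma=\pi_i^k$. Then $v_i(\sigma,b_{-i}^t)\ge w_i(\pi_i^k)$ for all $t$, and $\Phi$ is maximized at $\pi_i^k$. Summing (6) over $t=k,\dots,T$ gives
$$(T-k+1)\big(w_i(\pi_i^k)-m_k\big)\le|\mathcal S_i|\big(\sqrt T-\sqrt k\big)+G\big(\sqrt T-\sqrt{k-1}\big)\le C_i\,\frac{T-k+1}{\sqrt T}.$$
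Since $w_i(\pi_i^k)-m_k=(T-k)(m_k-m_{k+1})$ and $m_T=w_i(\pi_i^T)$,
$$m_1-w_i(\pi_i^T)\le\frac{C_i}{\sqrt T}\sum_{k=1}^{T-1}\frac1{T-k}\le C_i\,\frac{1+\ln T}{\sqrt T}.$$
By (7) and $\epsilon_i\le C_i\sqrt T$, we have $m_1\ge v_i(\bar b_i,\bar b_{-i})-C_i/\sqrt T$. Add over both players and use (1). ∎

## B The Linear Term for $q$-Values

The example uses a conserved sum of coordinates, a mechanism that Karimireddy et al. [2019] used for sign gradient descent.

*Proof of Proposition 1.* Player 2 secretly picks $j\in\{1,2\}$. Chance shows player 1 a signal $s\in\{1,2\}$, equal to $j$ with probability $\frac23$. Player 1 then passes or bets. Passing pays $0$, and betting pays $\frac12$ if $s=j$ and $-\frac12$ otherwise. If $x_s$ is the probability of betting on signal $s$, player 1's value against $j$ is $(2x_j-x_{3-j})/6$.

Start from uniform policies and use pure best responses. The best response to player 2's uniform policy is always to bet. Both choices of $j$ then have the same value, so player 2's policy stays uniform.

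A best response to player 1 picks a $j$ with $x_j\le x_{3-j}$. The $q$-values of (bet, pass) are then $(\frac12,0)$ at signal $j$ and $(-\frac12,0)$ at the other signal. So the update raises $x_j$ by $\alpha_t/4\le\frac14$ and lowers $x_{3-j}$ by the same amount. By induction, $x_1+x_2=1$ and $x_1,x_2\in[\frac14,\frac34]$ at all times.

Thus $w_1(\pi_1^t)=(3\min_sx_s-1)/6\le\frac1{12}$. Always betting earns $\frac16$ against either $j$, so $w_2(\pi_2)\le-\frac16$ for every $\pi_2$. By (1), $\mathrm{NashConv}(\pi_1^t,\pi_2)\ge\frac1{12}$, and one of the two players can gain at least $\frac1{24}$. ∎
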